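\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Vol}{Vol}
\newcommand{\I}{\mathbb{I}}
\newcommand{\PQ}{\overline{P}_{\rm Q}}
\newcommand{\PC}{\overline{P}_{\rm C}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{Average-Case Random Access Codes: A Quantum Advantage for Almost All Parameters and None over Long Hamming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $(L,k)$ random access code (RAC) stores $L$ bits in $k<L$ bits, from which one input bit is later guessed on request. A quantum RAC (QRAC) stores them in $k$ qubits. We ask for which $(L,k)$ the optimal average decoding success probability is larger in the quantum setting. First, we prove that the gap is exactly zero for infinitely many parameters. For $L=2^m-1$, $k=L-m$ and $m\ge9$, the quantum optimum is $1-\frac{1}{L+1}$, the value of the classical Hamming code, and every optimal QRAC is a classical perfect code up to a change of basis. Second, we prove that such parameters are rare. The gap is strictly positive whenever $1\le k\le L/2$, and for each $L$ it is strictly positive for all but at most $\sqrt L\log_2(e\sqrt L)$ values of $k$. The first result follows from a sharp spectral inequality for families of at least $400$ binary measurements. The second requires no knowledge of either optimum. It rests on the structure of binary codes in which every string has a unique nearest codeword, whose decoding regions we show to be matroids.
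\end{abstract}

\section{Introduction}

\begin{table}[h]
\centering
\caption{Known and new results under the average criterion, for $1\le k<L$. The gap is $\PQ(L,k)-\PC(L,k)$. A dash means that the optimum is not determined by the result.}
\label{tab:summary}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{llll}
\toprule
Parameters & $\PQ(L,k)$ & Gap & Ref.\\
\midrule
$(L,k)=(6,2)$ & $\frac12+\frac12\sqrt{k/L}$ & Positive & \cite{imamichi,mancinska}\\
$k=L-1$ or $k=L-2$ & $\frac12+\frac12\sqrt{k/L}$ & Positive & \cite{suzuki,kondo,akibue,tan}\\
$k=1$ & -- & Positive & \cite{kondo}\\
\midrule
$(L,k)=(2^m-1,\,2^m-m-1)$, $m\ge9$ & $1-\frac1{L+1}$ & Zero & Thm.~\ref{thm:hamming}\\
$k\le L/2$ & -- & Positive & Cor.~\ref{cor:gap}\\
$L-k>\sqrt L\log_2(e\sqrt L)$ & -- & Positive & Cor.~\ref{cor:gap}\\
$L-k\le\log_2L$, or $L\le12$ & -- & Positive & Cor.~\ref{cor:gap}\\
\bottomrule
\end{tabular}
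\end{table}

In random access coding, a sender compresses an $L$-bit string without knowing which of its bits the receiver will need. The protocol is an $(L,k)$-RAC if the message consists of $k$ bits and an $(L,k)$-QRAC if it consists of $k$ qubits \cite{wiesner,antv}. We write $\PC(L,k)$ and $\PQ(L,k)$ for the largest classical and quantum success probabilities when the string and the requested position are uniformly random. At any fixed rate $k/L$ the two have the same limit, because classical codes approach Nayak's entropy bound \cite{antv,nayak}. Any quantum advantage at such a rate is therefore a finite-length effect.

We first review what is known at finite length. The quantum optimum has been determined for a few pairs with $k\le2$ \cite{antv,almo,imamichi,mancinska} and for two infinite families. Suzuki \cite{suzuki} constructed $(L,L-1)$-QRACs, Akibue \emph{et al.} \cite{akibue} constructed $(L,L-2)$-QRACs, and Tan and Jafar \cite{tan} proved both optimal using the reconstruction argument of Lin and de Wolf \cite{lin}. The optimal $(L,L-1)$-QRAC is unique up to a unitary \cite{suzukirigid}. In all these cases the optimum is $\frac12+\frac12\sqrt{k/L}$ and exceeds the classical one.

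Kondo \emph{et al.} \cite{kondo}, whose work is our starting point, posed the finite-length gap as an open question. They identified $\PC(L,k)$ with the value of a nearest-codeword problem in the Hamming cube, and they proved that the gap is positive for $k=1$ and every $L>1$. Their computations show a positive gap for every $k<L\le7$. They also showed that the Hamming code is an optimal classical RAC:
\begin{equation}\label{eq:classical-hamming}
\PC(L,L-m)=1-\frac1{L+1}\qquad(L=2^m-1).
\end{equation}
Liu \cite{liu} observed that this value exceeds $\frac12+\frac12\sqrt{k/L}$ from $L=15$ on. For these parameters, Nayak's bound leaves room for a QRAC whose error is smaller by a fraction of order $1/\log L$.

To our knowledge, the gap is positive in every case with $1\le k<L$ in which its sign has been determined. On the other hand, a general separation cannot be read off from a formula for $\PC(L,k)$, since none is known. This leaves two questions:
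\begin{enumerate}
\item Do $k$ qubits outperform $k$ bits for every $1\le k<L$?
\item Can a gap be proved for general $(L,k)$, where both optima are unknown?
\end{enumerate}

We answer the first question negatively and the second affirmatively for almost all parameters. Our contributions, listed in Table~\ref{tab:summary}, are as follows:
\begin{enumerate}
\item For $L\ge400$, we prove a spectral inequality that extends the radius-one sphere-covering bound to arbitrary quantum decoders (Theorem~\ref{thm:spectral}).
\item For $L=2^m-1$ with $m\ge9$, we deduce that \eqref{eq:classical-hamming} is also the quantum optimum, and that only classical perfect codes attain it (Theorem~\ref{thm:hamming}).
\item For arbitrary $1\le k<L$, we show that a zero gap forces every optimal classical code to have unique nearest codewords and a covering radius $t$ with $t^2+3t+3\le L$ (Theorem~\ref{thm:gap}).
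\item Consequently, the gap is positive for all $k\le L/2$, and it can vanish only if
\begin{equation}\label{eq:strip}
\log_2(L+1)\le L-k\le\sqrt L\log_2(e\sqrt L)
\end{equation}
(Corollary~\ref{cor:gap}). By the second item, the left inequality is sharp.
\end{enumerate}

Several ingredients have precedents. The cubic trace inequality \eqref{eq:cubic} belongs to the family of inequalities for functions with convex second derivative studied by Kumar and Meka \cite{kumar}; see also \cite{heinavaara}, and \cite{pinelis} for truncated cubes in the scalar setting. We do not claim it as new. We derive it from a quadratic inequality whose remainder term we also need, by an eigenvector computation in the spirit of \cite{harrell}. The cubic inequality by itself misses the Hamming value (Remark~\ref{rem:small}). The main step is to show that, for noncommuting measurements, it has enough slack to make up the difference. That step combines two approximate measurements into one, much as in the pasting arguments of \cite{ji}. The description of codes with unique nearest codewords was posed as a problem in \cite{nsucrypto}, and those of covering radius one are the perfect dominating sets of \cite{weichsel}. Lemma~\ref{lem:size} adapts to matroids the block counting behind Cameron's bound for Steiner systems \cite{cameron}.

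All results concern the average criterion. The optimal values are the same under the worst-case criterion with shared randomness \cite{almo}. We make no claim about the worst-case gap without shared randomness.

\section{Definition}

This section fixes notation and expresses both optimization problems in terms of the total number of decoding errors. We write $[L]=\{0,\dots,L-1\}$ and $x_+=\max(x,0)$. Functions of Hermitian matrices are defined spectrally, and $\|\cdot\|$ always denotes the Hilbert--Schmidt norm. We use the standard facts that $Y\mapsto\tr f(Y)$ is convex for convex $f$, and has gradient $f'(Y)$ for continuously differentiable $f$.

\subsection{(Q)RACs and error operators}

\begin{definition}
An $(L,k)$-QRAC consists of density operators $\rho(b)$ on $\mathbb C^{d}$, $d=2^k$, for $b\in\{0,1\}^L$, and two-outcome POVMs $\{E_i^0,E_i^1\}$ for $i\in[L]$. It is an $(L,k)$-RAC if all these operators are diagonal. Its average decoding success probability is
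\[
\frac1{L2^L}\sum_{b,i}\tr\big(E_i^{b_i}\rho(b)\big).
\]
The maxima over QRACs and RACs are $\PQ(L,k)$ and $\PC(L,k)$.
\end{definition}

Let $F_i^x=\I-E_i^x$ be the effect of a wrong answer when bit $i$ equals $x$. For $T\subset[L]$ and $a\in\{0,1\}^T$, define the \emph{error operator}
\[
N_T(a)=\sum_{i\in T}F_i^{a_i},\qquad N(b)=N_{[L]}(b).
\]
The success probability is then
\begin{equation}\label{eq:success}
1-\frac1{L2^L}\sum_b\tr\big(\rho(b)N(b)\big).
\end{equation}
We call the sum in \eqref{eq:success} the \emph{total error}.

\subsection{Classical codes}

For a nonempty code $S\subset\{0,1\}^L$, let $\varphi(b)=\min_{s\in S}d_{\rm H}(b,s)$, where $d_{\rm H}$ is the Hamming distance, and let $\Phi(S)=\sum_b\varphi(b)$. The \emph{covering radius} is $\max_b\varphi(b)$. We write $\Vol(L,t)=\sum_{j\le t}\binom Lj$.

We use two further results from \cite[Sec.~III-A]{kondo}. The first is
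\begin{equation}\label{eq:classical}
\PC(L,k)=1-\frac1{L2^L}\min_{|S|=2^k}\Phi(S).
\end{equation}
A minimizer is called an \emph{optimal code}. The second is that $\PQ(n,1)>\PC(n,1)$ for every $n>1$.

\begin{definition}
A code has a \emph{tie} if some string has two different nearest codewords. Otherwise it is \emph{tie-free}.
\end{definition}

\section{Optimality of Hamming codes among QRACs}
\label{sec:hamming}

In this section, we bound the low eigenvalues of the operators $N(b)$. We add the measurements one at a time and follow a cubic trace. At each step it falls short of its classical value by an amount that measures the noncommutativity of the measurements already added. We then show that these amounts also control the eigenvalues near zero of the complete family. Until Theorem~\ref{thm:spectral}, all measurements are projective and the dimension $d$ is arbitrary.

\subsection{Adding one measurement}

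\begin{lemma}\label{lem:step}
Let $Y$ be Hermitian, let $F$ be an orthogonal projection, and put $P=\I-F$. For $v>0$, the matrix $X=(Y-vF)_+$ satisfies
\begin{equation}\label{eq:quadratic}
\|(Y_+-X)P\|^2\le\|Y_+P\|^2-\|XP\|^2 .
\end{equation}
Moreover,
\begin{equation}\label{eq:cubic}
\tr(Y-F)_+^3+\tr(Y-P)_+^3\le\tr Y_+^3+\tr(Y-\I)_+^3 .
\end{equation}
\end{lemma}

\begin{proof}
Write $Y=Y_+-Y_-$. From $X(Y-vF)=X^2$ we get $XYP=X^2P$. Hence
\[
\|Y_+P\|^2-\|XP\|^2-\|(Y_+-X)P\|^2
=2\operatorname{Re}\tr\big(PX(Y_+-X)P\big)=2\operatorname{Re}\tr(XY_-P).
\]
Let $Y|u\rangle=-\mu|u\rangle$ and $(Y-vF)|w\rangle=\xi|w\rangle$ with $\mu,\xi>0$. Evaluating $\langle u|(Y-vF)|w\rangle$ in two ways gives $v\langle u|F|w\rangle=-(\xi+\mu)\langle u|w\rangle$. Expanding in orthonormal eigenvectors, we obtain
\[
\tr(XY_-P)=\sum_{u,w}\xi\mu\Big(1+\frac{\xi+\mu}{v}\Big)|\langle u|w\rangle|^2\ge0,
\]
which proves \eqref{eq:quadratic}. Now apply \eqref{eq:quadratic} with $v=1$ and with $Y-zP$ in place of $Y$:
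\begin{align*}
\tr Y_+^3-\tr(Y-P)_+^3&=3\int_0^1\|(Y-zP)_+P\|^2\,dz\\
&\ge3\int_0^1\|(Y-F-zP)_+P\|^2\,dz=\tr(Y-F)_+^3-\tr(Y-\I)_+^3 .
\end{align*}
This is \eqref{eq:cubic}.
\end{proof}

The last term of \eqref{eq:cubic} vanishes when $Y\preceq\I$. Induction on $|T|$ therefore gives
\begin{equation}\label{eq:iterated}
\sum_{a\in\{0,1\}^T}\tr\big(Y-N_T(a)\big)_+^3\le\tr Y_+^3\qquad(Y\preceq\I).
\end{equation}

\subsection{Defects of a subfamily}

For $T\subset[L]$, define
\[
X_T(a)=\big(\I-\tfrac32N_T(a)\big)_+,\qquad \sigma_T=\sum_aX_T(a)^2 .
\]
If the measurements in $T$ commute, the $X_T(a)$ are the projections of their joint measurement. The following quantities vanish in that case:
\[
\eta_T=1-\frac1d\sum_a\tr X_T(a)^3,\qquad
q_T=1-\frac1d\tr\sigma_T,\qquad
\eps_T=\frac1d\sum_a\sum_{i\in T}\|F_i^{a_i}X_T(a)\|^2 .
\]
Let $\eta_j,q_j,\eps_j$ be their averages over all $T$ of size $j$. For $j<L$, let $\gamma_j$ be the average of $\frac1d\sum_a\|[F_i^0,X_T(a)]\|^2$ over all $T$ of size $j$ and all $i\notin T$.

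\begin{lemma}\label{lem:defects}
The following hold for all $T\subset[L]$ and $0\le j<L$.
\begin{enumerate}[label=(\roman*)]
\item $\eta_T=q_T+\frac32\eps_T$, and $q_T,\eps_T\ge0$.
\item $\tr\big(\I-\frac32\sigma_T\big)_+\le\frac43d\,\eta_T$.
\item $\gamma_j\le2(q_{j+1}-q_j)+\frac{4}{j+1}\eps_{j+1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The identity follows from $X_T(a)^3=(\I-\frac32N_T(a))X_T(a)^2$, and $\eps_T\ge0$ is clear. Since $(1-x)^3-(1-\frac32x)^2=x^2(\frac34-x)$, we have $(1-\frac32x)_+^2\le(1-x)_+^3$ for $x\ge0$. Thus \eqref{eq:iterated} with $Y=\I$ gives $q_T\ge0$.

(ii) Put $R=\min(\sigma_T^{1/2},1)$. Use \eqref{eq:iterated} with $Y=\frac23R$, and bound the convex function $Y\mapsto\tr Y_+^3$ below by its tangent at $\I-\frac32N_T(a)$:
\[
\tr R^3\ge\sum_a\tr\big(R-\tfrac32N_T(a)\big)_+^3\ge d(1-\eta_T)+3\tr\big((R-\I)\sigma_T\big).
\]
As $(R-\I)\sigma_T=(R-\I)R^2$, this reads $d\,\eta_T\ge\tr(\I-3R^2+2R^3)$. It remains to check that
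\[
\big(1-\tfrac32r^2\big)_+\le\tfrac43(1-3r^2+2r^3)\qquad(0\le r\le1).
\]
The right-hand side equals $\frac43(1-r)^2(1+2r)\ge0$. Subtracting $1-\frac32r^2$ from it leaves $\frac13-\frac52r^2+\frac83r^3$, whose minimum on $[0,1]$ is $\frac1{128}$, attained at $r=\frac58$.

(iii) Fix $T$, $a$ and $i\notin T$, and put $Y=\I-\frac32N_T(a)$. For $x\in\{0,1\}$, let $F=F_i^x$, $P=\I-F$ and $X^x=(Y-\frac32F)_+=X_{T\cup\{i\}}(a,x)$. The anti-Hermitian part of $X^x-Y_+P$ is $\frac12[P,Y_+]$. By \eqref{eq:quadratic},
\begin{align*}
\tfrac14\|[F_i^0,Y_+]\|^2\le\|X^x-Y_+P\|^2
&=\|(X^x-Y_+)P\|^2+\|X^xF\|^2\\
&\le\|Y_+P\|^2-\|X^x\|^2+2\|FX^x\|^2 .
\end{align*}
Summing over $x$ gives
\[
\tfrac12\|[F_i^0,X_T(a)]\|^2\le\|X_T(a)\|^2-\sum_x\|X^x\|^2+2\sum_x\|F_i^xX^x\|^2 .
\]
Now sum over $a$, divide by $d$, and average over $(T,i)$. The set $T\cup\{i\}$ is a uniform $(j+1)$-subset and $i$ is uniform in it, so the last term becomes $2\eps_{j+1}/(j+1)$.
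\end{proof}

\subsection{From two subfamilies to the whole family}

Next, we show that small defects on complementary subsets force the full operators $N(b)$ to have many eigenvalues near zero. Define
\begin{equation}\label{eq:g}
g(x)=2(1-x)_+^2+(1-x)_+^3,\qquad\Delta=3-\frac1d\sum_b\tr g\big(N(b)\big).
\end{equation}

\begin{lemma}\label{lem:glue}
For $0<j<L$,
\begin{equation}\label{eq:glue}
\Delta\le4(\eta_j+\eta_{L-j})+\tfrac{21}2\Big(\eps_j+5\eps_{L-j}+\tfrac54(L-j)\gamma_j\Big).
\end{equation}
\end{lemma}

\begin{proof}
For a rectangular matrix $V$, let $\Theta(V)$ be obtained by lowering every singular value above $1$ to $1$. This is the Hilbert--Schmidt projection onto the convex set of contractions, so it is $1$-Lipschitz. It also commutes with left and right multiplication by unitaries. Hence, for unitaries $U$ and $U'$,
\begin{equation}\label{eq:lipschitz}
\|U\Theta(V)U'-\Theta(V)\|\le\|UVU'-V\| .
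\end{equation}

Fix $T$ of size $j$, let $T'=[L]\setminus T$, and write $b=(a,c)$ with $a\in\{0,1\}^T$ and $c\in\{0,1\}^{T'}$. Let $V$ be the block column with entries $\sqrt{3/2}\,X_T(a)$, and let $K_a$ be the entries of $\Theta(V)$. Let $V'$ be the block row with entries $\sqrt{3/2}\,X_{T'}(c)$, and let $K'_c$ be the entries of $\Theta(V')$. Then
\begin{equation}\label{eq:B}
B:=\sum_aK_a^\dagger K_a=\min(\tfrac32\sigma_T,1)\preceq\I,\qquad
B':=\sum_cK'_cK_c'^\dagger=\min(\tfrac32\sigma_{T'},1)\preceq\I .
\end{equation}
Put $A_i=\I-2F_i^0$, so that $\I-2F_i^x=(-1)^xA_i$. Apply \eqref{eq:lipschitz} to $V$ with $(U,U')=(\bigoplus_a(-1)^{a_i}A_i,\I)$ and with $(\bigoplus_aA_i,A_i)$, and to $V'$ with $(A_i,\bigoplus_c(-1)^{c_i}\I)$. This gives, respectively,
\begin{equation}\label{eq:transfer}
\begin{aligned}
\sum_a\|F_i^{a_i}K_a\|^2&\le\tfrac32\sum_a\|F_i^{a_i}X_T(a)\|^2&&(i\in T),\\
\sum_a\|[F_i^0,K_a]\|^2&\le\tfrac32\sum_a\|[F_i^0,X_T(a)]\|^2&&(i\in T'),\\
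\sum_c\|F_i^{c_i}K'_c\|^2&\le\tfrac32\sum_c\|F_i^{c_i}X_{T'}(c)\|^2&&(i\in T').
\end{aligned}
\end{equation}

We test $N(b)$ against the contraction $Z_b=K_aK'_c$. The function $g$ is nonnegative and convex, with tangent $3-7x$ at zero. Therefore
\begin{equation}\label{eq:test}
\tr g\big(N(b)\big)\ge\tr\big(g(N(b))Z_bZ_b^\dagger\big)\ge3\|Z_b\|^2-7\sum_{i\in[L]}\|F_i^{b_i}Z_b\|^2 .
\end{equation}
For the first term, $\tr((\I-B)(\I-B'))\ge0$ and Lemma~\ref{lem:defects}(ii) give
\begin{equation}\label{eq:weight}
\sum_b\|Z_b\|^2=\tr(BB')\ge d-\tr(\I-B)-\tr(\I-B')\ge d\big(1-\tfrac43\eta_T-\tfrac43\eta_{T'}\big).
\end{equation}
For $i\in T$, \eqref{eq:B} gives $\sum_b\|F_i^{b_i}Z_b\|^2\le\sum_a\|F_i^{a_i}K_a\|^2$. For $i\in T'$, we have
\[
F_i^{c_i}Z_b=(-1)^{c_i}[F_i^0,K_a]K'_c+K_aF_i^{c_i}K'_c .
\]
Using $\|u+w\|^2\le\frac54\|u\|^2+5\|w\|^2$ and \eqref{eq:B}, we obtain
\[
\sum_b\|F_i^{b_i}Z_b\|^2\le\tfrac54\sum_a\|[F_i^0,K_a]\|^2+5\sum_c\|F_i^{c_i}K'_c\|^2 .
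\]
By \eqref{eq:transfer}, the average over $T$ of $\frac1d\sum_{b,i}\|F_i^{b_i}Z_b\|^2$ is thus at most $\frac32\big(\eps_j+5\eps_{L-j}+\frac54(L-j)\gamma_j\big)$. Summing \eqref{eq:test} over $b$, averaging over $T$ and inserting \eqref{eq:weight} proves \eqref{eq:glue}.
\end{proof}

\subsection{The quantum optimum}

The preceding estimates yield the following inequality. Commuting projective measurements attain equality, because each joint eigenvector has error $0$ for one input and error $1$ for $L$ inputs.

\begin{theorem}\label{thm:spectral}
Let $L\ge400$. Any $L$ two-outcome POVMs on $\mathbb C^d$ satisfy
\begin{equation}\label{eq:spectral}
\sum_{b\in\{0,1\}^L}\tr\Big(\tfrac{11}9\I-N(b)\Big)_+\le\frac{2L+11}{9}\,d .
\end{equation}
If the measurements are projective and equality holds, then they commute.
\end{theorem}

\begin{proof}
The left-hand side is convex in the effects, and every effect is a convex combination of projections. We may therefore assume that the measurements are projective. Put $H=\sum_{j=0}^{L-1}\eta_j\ge0$.

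We first bound $\Delta$. Sum \eqref{eq:glue} over $j_0\le j\le L-2$, where $j_0=\lfloor L/2\rfloor+1$. There are $\lceil L/2\rceil-2\ge198$ terms. In this range $L-j\le j+1$, so Lemma~\ref{lem:defects}(iii) gives
\[
\tfrac54(L-j)\gamma_j\le\tfrac52(L-j)(q_{j+1}-q_j)+5\eps_{j+1}.
\]
Summation by parts and $q_l\ge0$ give
\[
\sum_{j=j_0}^{L-2}(L-j)(q_{j+1}-q_j)=2q_{L-1}+\sum_{l=j_0+1}^{L-2}q_l-(L-j_0)q_{j_0}\le2\sum_{l=j_0}^{L-1}q_l .
\]
The indices $L-j$ are all smaller than $j_0$. Hence the terms $\eta_j+\eta_{L-j}$ sum to at most $H$, and the large parentheses in \eqref{eq:glue} sum to at most
\[
\sum_{l=j_0}^{L-1}(6\eps_l+5q_l)+\sum_{l<j_0}5\eps_l\le5H,
\]
by Lemma~\ref{lem:defects}(i). It follows that
\begin{equation}\label{eq:Delta}
\Delta\le\frac{4+105/2}{198}\,H=\frac{113}{396}\,H .
\end{equation}

We next follow the cubic trace. For $i\notin T$, apply \eqref{eq:cubic} to $Y=\frac53\I-N_T(a)$ and $F=F_i^0$, noting that $(Y-\I)_+=\frac23X_T(a)$. This shows that adding $i$ to $T$ increases $\frac1d\sum_a\tr(\frac53\I-N_T(a))_+^3$ by at most $\frac8{27}(1-\eta_T)$. Starting from $T=\emptyset$ and averaging over all orders of the coordinates, we get
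\begin{equation}\label{eq:chain}
\frac1d\sum_b\tr\Big(\tfrac53\I-N(b)\Big)_+^3\le\frac{125}{27}+\frac8{27}(L-H).
\end{equation}

Finally, for every real $x$,
\begin{equation}\label{eq:scalar}
\big(\tfrac53-x\big)_+^3\ge\tfrac43\big(\tfrac{11}9-x\big)_++g(x).
\end{equation}
For $x\le1$ this is an equality, by expanding $(\frac23+(1-x))^3$. For $x\ge1$ we have $g(x)=0$, and the left-hand side is a nonnegative convex function whose tangent at $1$ is $\frac43(\frac{11}9-x)$. Combining \eqref{eq:g}, \eqref{eq:Delta}, \eqref{eq:chain} and \eqref{eq:scalar} yields
\[
\frac4{3d}\sum_b\tr\Big(\tfrac{11}9\I-N(b)\Big)_+\le\frac{8L+44}{27}-\Big(\frac8{27}-\frac{113}{396}\Big)H .
\]
Since $\frac8{27}>\frac{113}{396}$, this proves \eqref{eq:spectral}.

Equality forces $H=0$, so $q_1=q_2=\eps_2=0$ and then $\gamma_1=0$ by Lemma~\ref{lem:defects}. As $X_{\{l\}}(x)=E_l^x$, all the measurements commute.
\end{proof}

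We can now determine all optimal QRACs for the parameters of long Hamming codes.

\begin{theorem}\label{thm:hamming}
Let $m\ge9$, $L=2^m-1$ and $k=L-m$. Then
\[
\PQ(L,k)=\PC(L,k)=1-\frac1{L+1}.
\]
For every QRAC attaining this value, there are a perfect code $S$ of radius one and an orthonormal basis $\{|s\rangle\}_{s\in S}$ such that
\begin{equation}\label{eq:rigid}
\rho(b)=|s(b)\rangle\langle s(b)|,\qquad E_i^x=\sum_{s\in S:\,s_i=x}|s\rangle\langle s|,
\end{equation}
where $s(b)$ is the codeword nearest to $b$.
\end{theorem}

\begin{proof}
Here $L\ge511$ and $2^L=(L+1)d$. Since $\tr(\rho Y)\le\tr Y_+$ for any density operator $\rho$, Theorem~\ref{thm:spectral} gives
\[
\sum_b\tr\big(\rho(b)N(b)\big)\ge\frac{11}9(L+1)d-\frac{2L+11}9d=Ld .
\]
By \eqref{eq:success}, $\PQ(L,k)\le1-\frac1{L+1}$. The Hamming code attains this value by \eqref{eq:classical-hamming}.

Consider an optimal QRAC with projective measurements. It attains equality in \eqref{eq:spectral}, so the measurements have a common eigenbasis. Label each basis vector by its string $s$ of outcomes. On this vector, $N(b)$ has eigenvalue $d_{\rm H}(b,s)$. The total error is $Ld=2^L-d$, and each input that is not a label contributes at least $1$. Hence the $d$ labels are distinct and form a code $S$ of covering radius one. It is perfect because $(L+1)d=2^L$. The lowest eigenvalue of each $N(b)$ is then simple, and optimality gives \eqref{eq:rigid}.

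For a general optimal QRAC, write the tuple of POVMs as a convex combination of projective tuples. Each of them is optimal for the same states and so satisfies \eqref{eq:rigid}. The states determine $S$, since the sets on which $\rho$ is constant are the unit balls around its codewords. They also determine $E_i^x=\sum_{s\in S:\,s_i=x}\rho(s)$. Thus all the projective tuples coincide.
\end{proof}

\begin{remark}[Small lengths]\label{rem:small}
Some lower bound on $m$ is necessary. The case $m=2$ is $(L,k)=(3,1)$, which has a positive gap. For $m=3$, the tensor product of an optimal $(3,2)$-QRAC \cite{imamichi} and two optimal $(2,1)$-QRACs gives
\begin{equation}\label{eq:74}
\PQ(7,4)\ge\frac12+\frac{\sqrt6+2\sqrt2}{14}>0.876>\frac78=\PC(7,4).
\end{equation}
We do not settle $4\le m\le8$. For all $m$, however, \eqref{eq:cubic} and \eqref{eq:iterated} give $\sum_b\tr(2\I-N(b))_+^3\le(L+8)d$. Applying $(2-x)_+^3\ge4-3x$ to the lowest eigenvalues shows that the gap is at most $\frac4{3L(L+1)}$.
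\end{remark}

\section{Strict classical--quantum gaps}
\label{sec:gap}

In this section, we show that the gap vanishes only rarely. Every code with a tie can be improved by a QRAC, so a zero gap requires all optimal codes to be tie-free. We then analyze tie-free codes and show that this requirement bounds the covering radius.

\subsection{A tie gives a quantum advantage}

The next lemma uses the rotation behind the $(2,1)$-QRAC, applied to two messages and with a small angle.

\begin{lemma}\label{lem:tie}
If some optimal code has a tie, then $\PQ(L,k)>\PC(L,k)$.
\end{lemma}

\begin{proof}
Let $S$ be optimal, and let $s\ne s'$ both be nearest to $b^*$. We may assume that $s_i=0$ and $s'_i=1$ for some $i$. Start from the measurements $E_l^x=\sum_{u\in S:\,u_l=x}|u\rangle\langle u|$. On the span of $|s\rangle$ and $|s'\rangle$, replace $E_i^0=\frac12(\I+\mathtt Z)$ by $\frac12(\I+\cos\theta\,\mathtt Z+\sin\theta\,\mathtt X)$, where $\mathtt X,\mathtt Z$ are the Pauli matrices, and keep $E_i^1=\I-E_i^0$. Each diagonal entry of each $N(b)$ changes by at most $\theta^2/4$, while $\langle s|N(b)|s'\rangle=\pm\frac12\sin\theta$.

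Encode each $b\ne b^*$ by the basis vector of a nearest codeword. Encode $b^*$ by $(|s\rangle\pm|s'\rangle)/\sqrt2$, with the sign that makes the off-diagonal contribution negative. The total error is at most $\Phi(S)+2^{L-2}\theta^2-\frac12\sin\theta$, which is less than $\Phi(S)$ for small $\theta>0$.
\end{proof}

\subsection{Tie-free codes and matroids}

Throughout this subsection, $S$ is tie-free. We identify strings with subsets of $[L]$, write $+$ for symmetric difference, and abbreviate $b+\{i\}$ to $b+i$ and $b\setminus\{i\}$ to $b-i$. Let $s(b)$ be the codeword nearest to $b$, and let $D(b)=b+s(b)$. The \emph{cell} of $s\in S$ is $\{b:s(b)=s\}$.

A direction $i$ is \emph{down}, \emph{flat} or \emph{up} at $b$ according as $\varphi(b+i)-\varphi(b)$ is $-1$, $0$ or $1$. Let $U(b)$ be the set of up directions.

\begin{lemma}\label{lem:local}
The following hold for every string $b$.
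\begin{enumerate}[label=(\roman*)]
\item The set of down directions is $D(b)$. If $i$ is not flat, then $s(b+i)=s(b)$.
\item If $i$ is flat, then $U(b+i)=U(b)$.
\item If $i$ is flat and $\varphi(b+J)=\varphi(b)+|J|$, then $i$ is flat at $b+J$. Moreover, $s(b+i+J)=s(b+i)$, and $D(b+i+J)$ is the disjoint union of $D(b+i)$ and $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Every $i\in D(b)$ is down. If $i$ is down, then $s(b+i)$ is within distance $\varphi(b)$ of $b$. It therefore equals $s(b)$, and $i\in D(b)$. If $i$ is up, exchange $b$ and $b+i$.

(ii) Let $l\in U(b)$. By (i), $D(b+l)=D(b)+l$ does not contain $i$. Hence $\varphi(b+l+i)\ge\varphi(b+l)=\varphi(b+i)+1$, so $l\in U(b+i)$. The other inclusion is symmetric.

(iii) Add the elements of $J$ to $b$ one at a time. Each step is up, so by (ii) and induction the same steps are up starting from $b+i$. Now apply (i).
\end{proof}

We refer to (iii) as \emph{lifting} the flat edge $(b,b+i)$ along $J$. For $s\in S$, define
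\[
M_s=\{I\subset[L]:s(s+I)=s\}=\{I\subset[L]:\varphi(s+I)=|I|\}.
\]
We use standard matroid terminology \cite{oxley}. In particular, a \emph{separator} is a union of connected components, or equivalently a set whose rank and whose complement's rank add up to the rank of the matroid. We also use the local form of the exchange axiom \cite[Thm.~39.1]{schrijver}: a nonempty family closed under taking subsets is a matroid if, for all members $I,J$ with $|I\setminus J|=1$ and $|J\setminus I|=2$, some element of $J\setminus I$ can be added to $I$.

\begin{lemma}\label{lem:matroid}
For each $s\in S$, the following hold.
\begin{enumerate}[label=(\roman*)]
\item $M_s$ is the family of independent sets of a matroid, and $\cl(I)=[L]\setminus U(s+I)$ for independent $I$.
\item Let $C$ be a circuit of size $j+1$, and call $c=s+s(s+C)$ its \emph{block}. Then $C\subset c$ and $|c|=2j+1$. Every $j$-subset of $c$ is independent, and every $(j+1)$-subset of $c$ is a circuit with block $c$.
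\item If $I$ is independent and $i$ is flat at $s+I$, then $s(s+I+i)=s+c$, where $c$ is the block of the unique circuit in $I+i$.
\item The rank of $M_s$ equals the covering radius of $S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Translate so that $s=\emptyset$.

(i) The family is closed under subsets by Lemma~\ref{lem:local}(i). Let $A+i$ and $A+l+l'$ be members, with $i,l,l'$ distinct and outside $A$. If $A+i+l$ is not a member, then $l$ is flat at $A+i$ and $i$ is flat at $A+l$. Hence $U(A+i)=U(A+i+l)=U(A+l)$. This set contains $l'$, so $A+i+l'$ is a member. The formula for the closure follows from the definition of $M_s$.

(ii) Each $i\in C$ is flat at $C-i$, and hence at $C$. Thus $\varphi(C)=j$ and $D(C)\cap C=\emptyset$, so $c=C\cup D(C)$ has size $2j+1$ and is disjoint from $U(C)$.

Consider the connected graph formed by the $j$-subsets and $(j+1)$-subsets of $c$ under inclusion. Suppose that a vertex $A$ satisfies $\varphi(A)=j$ and $U(A)=U(C)$. By uniqueness, $s(A)=\emptyset$ if $|A|=j$ and $s(A)=c$ if $|A|=j+1$. The edges of the graph at $A$ therefore have directions in $c\setminus D(A)$, and these are flat. So the neighbors of $A$ satisfy the same two conditions. Starting from $C$, all vertices do, which proves the claim.

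(iii) Let $C$ be the circuit in $I+i$, and lift the flat edge $(C-i,C)$ along $I\setminus C$.

(iv) Any edge leaving the cell of $s$ is flat. After lifting, we may assume that it starts at a basis of $M_s$, where there is no up direction. Its other end has the same value of $\varphi$ and no up direction, so it corresponds to a basis of the adjacent cell. Adjacent cells thus have equal rank. As the cube is connected, all cells have rank $\max_b\varphi(b)$.
\end{proof}

By (ii), a block lies in a single connected component, and two distinct blocks intersect in an independent set. These facts force a component to be large unless it is a single block.

\begin{lemma}\label{lem:size}
Let $Q$ be a connected component of $M_s$ that has rank $r\ge1$ and contains a circuit. Then either $Q$ is a block or $|Q|\ge r^2+3r+3$.
\end{lemma}

\begin{proof}
Work in the loopless matroid $M=M_s|Q$. Let $c$ be a block of largest rank $j\ge1$, and suppose that $c\ne Q$.

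We first choose a circuit $Y$ of $M/c$ that is independent in $M$. If $c$ spans $Q$, take any singleton outside $c$. Otherwise $\cl(c)$ is not a separator of $M$, so some circuit $Y$ of $M/\cl(c)$ is independent in $M$. This $Y$ is also a circuit of $M/c$, and $|Y|\ge2$ because $\cl(c)$ is closed.

For each $j$-subset $J$ of $c$, the set $J\cup Y$ contains a unique circuit, which has the form $Z\cup Y$ with $\emptyset\ne Z\subset J$. Removing an element of $Z$ from one such $J$ gives a $(j-1)$-set $A\subset c$ with $A\cup Y$ independent. For each of the $j+2$ elements $x\in c\setminus A$, let $Z_x\cup Y$ be the circuit in $(A+x)\cup Y$. Then $x\in Z_x$. Put $G_x=A\setminus Z_x$, so that $|Z_x|=j-|G_x|$.

For $x\ne x'$, eliminating some $y\in Y$ from the two circuits gives a circuit inside $Z_x\cup Z_{x'}\cup(Y-y)$. It avoids $Y$, because $Y-y$ is independent in $M/c$. Circuits inside $c$ have size $j+1$, so $Z_x\cup Z_{x'}=A+x+x'$. Thus the sets $G_x$ are pairwise disjoint, and
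\begin{equation}\label{eq:G}
\sum_{x\in c\setminus A}|G_x|\le j-1 .
\end{equation}
In particular, some $G_x$ is empty. The block of the corresponding circuit has rank $j+|Y|-1$, so $|Y|=1$ by the choice of $c$. Hence $c$ spans $Q$, $j=r$, and $Y=\{p\}$ for some $p$.

Let $c_x$ be the block of $Z_x+p$. It has $Z_x$ as a basis and has size $2|Z_x|+1$. Since $p\in c_x$, the set $c_x\cap c$ is independent and therefore equals $Z_x$. In particular, the blocks $c_x$ are distinct. For $x\ne x'$, the set $c_x\cap c_{x'}$ is independent and $c_x\cup c_{x'}$ spans $Q$. Submodularity gives
\[
|c_x\cap c_{x'}|\le|Z_x|+|Z_{x'}|-r=|Z_x\cap Z_{x'}|+1,
\]
so $c_x\cap c_{x'}=(Z_x\cap Z_{x'})+p$. The sets $c_x\setminus(c+p)$ are therefore pairwise disjoint, and their sizes are $r-|G_x|$. By \eqref{eq:G},
\[
|Q|\ge(2r+2)+r(r+2)-(r-1)=r^2+3r+3 .\qedhere
\]
\end{proof}

To deal with several components, we show that a decomposition of one cell persists in certain adjacent cells.

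\begin{lemma}\label{lem:propagate}
Let $Q_2$ be a separator of $M_s$ containing no loop, and let $Q_1=[L]\setminus Q_2$. Let $c_1\subset Q_1$ be a block of $M_s$, and put $s'=s+c_1$. Then $Q_2$ is a separator of $M_{s'}$, and $M_{s'}|Q_2=M_s|Q_2$. If $c_1$ is a loop, then $M_{s'}=M_s$.
\end{lemma}

\begin{proof}
Translate so that $s=\emptyset$. If $c_1$ is a loop, lifting the flat edge $(s,s')$ from either end shows that $M_{s'}=M_s$. Otherwise, take a circuit $C_1\subset c_1$ and $i\in C_1$, and put $I_1=C_1-i$. The element $i$ is not a loop.

We first show that every circuit $C_2\subset Q_2$ of $M_s$ is dependent in $M_{s'}$. Let $c_2$ be its block, take $l\in C_2$, and put $I_2=C_2-l$ and $z=C_1+C_2$. The set $I_1\cup I_2$ is independent, so we can lift $(I_1,C_1)$ along $I_2$. This gives $D(C_1+I_2)=D(C_1)\cup I_2$ and $U(C_1+I_2)=U(I_1+I_2)$. Neither set contains $l$, so $l$ is flat at $C_1+I_2$. Consequently,
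\begin{equation}\label{eq:z}
\varphi(z)=|I_1|+|I_2|,\qquad D(z)\subset[L]\setminus U(I_1+I_2)=\cl(I_1)\cup\cl(I_2).
\end{equation}

Let $p\in\cl(I_1)\setminus D(C_1)$. Since $U(C_1)=U(I_1)$, the direction $p$ is flat at $C_1$. Lifting $(C_1,C_1+p)$ along $I_2$ gives
\[
\varphi(C_1+p+I_2)=\varphi(z),\qquad D(C_1+p+I_2)=D(C_1+p)\cup I_2 .
\]
As $l\in Q_2$ is not a loop, $l\in U(I_1)=U(C_1+p)$. So $l$ is not down at $C_1+p+I_2$, and hence $\varphi(z+p)\ge\varphi(z)$. That is, $p\notin D(z)$. The same argument with the two circuits exchanged excludes $\cl(I_2)\setminus D(C_2)$ from $D(z)$.

By \eqref{eq:z}, $D(z)\subset D(C_1)\cup D(C_2)$, and the two sides have equal size. Therefore $s(z)=c_1+c_2$ is a codeword. Its distance from $s'+C_2$ is $|C_2|-1$, so $C_2$ is dependent in $M_{s'}$.

Now extend $I_1$ to a basis $B_1$ of $M_s|Q_1$. By Lemma~\ref{lem:matroid}(iii), $B_1+i$ lies in the cell of $s'$. Put $B_1'=D(B_1+i)$. Then $|B_1'|=|B_1|$ and $U(B_1+i)=U(B_1)=Q_2$, so $B_1'$ is a basis of $M_{s'}|Q_1$. Lifting $(B_1,B_1+i)$ shows that every independent subset of $M_s|Q_2$ is independent in $M_{s'}$. With the first part, this gives $M_{s'}|Q_2=M_s|Q_2$. The ranks of $Q_1$, $Q_2$ and $[L]$ thus agree in the two matroids, so $Q_2$ is a separator of $M_{s'}$.
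\end{proof}

\subsection{Parameters with a strict gap}

We now combine this structure with optimality. When a cell decomposes, part of the code can be shifted at no cost, and the shift creates a tie.

\begin{theorem}\label{thm:gap}
Let $1\le k<L$, and suppose that $\PQ(L,k)=\PC(L,k)$. Then every optimal code is tie-free, and its covering radius $t\ge1$ satisfies
\begin{equation}\label{eq:necessary}
t^2+3t+3\le L,\qquad L+1\le2^{L-k}\le\Vol(L,t).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tie}, every optimal code is tie-free. Let $S$ be optimal, with covering radius $t$. We have $t\ge1$ since $k<L$, and $2^{L-k}\le\Vol(L,t)$ since the balls of radius $t$ around $S$ cover the cube.

\emph{Step 1: $2^{L-k}\ge L+1$.}
Otherwise, there is an $(L-k)\times L$ binary matrix in which every nonzero column occurs and some nonzero column occurs twice. Its kernel has $2^k$ elements and covering radius one, so it attains the smallest possible value $\Phi=2^L-2^k$. The unit vector at a repeated column has two nearest codewords, a contradiction.

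\emph{Step 2: every $M_s$ has a circuit that is not a loop.}
Otherwise, every element of $M_s$ is a loop or a coloop. By Lemma~\ref{lem:propagate}, adding loops to $s$ produces codewords with the same matroid, and their cells cover the cube. As $1\le k<L$, there are both a loop $i$ and a coloop $p$. The cell of $s$ is invariant under $b\mapsto b+p$, so replacing $s$ by $s+p$ does not increase $\Phi$. In the resulting optimal code, the string $s$ has the two nearest codewords $s+p$ and $s+i$, a contradiction.

\emph{Step 3: every $M_s$ has only one component that is not a loop.}
Let $C$ be a circuit from Step~2, with block $c$. Let $Q_2$ be its component, and put $Q_1=[L]\setminus Q_2$. Suppose that some $p\in Q_1$ is not a loop.

Let $S_1$ be the set of codewords reachable from $s$ by moves $u\mapsto u+c_1$, where $c_1\subset Q_1$ is a block of $M_u$. Let $R$ be the union of their cells. By Lemma~\ref{lem:propagate}, $Q_2$ is a loopless separator of $M_u$ for all $u\in S_1$. Every block of $M_u$ containing $p$ therefore lies in $Q_1$. By Lemma~\ref{lem:local}(i) and Lemma~\ref{lem:matroid}(iii), it follows that $R+p=R$. Define
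\[
\widetilde S=(S\setminus S_1)\cup(S_1+p).
\]
This code has $2^k$ elements, since $S_1+p\subset R$ and $R\cap S=S_1$. Assign each $b\notin R$ to $s(b)$ and each $b\in R$ to $s(b+p)+p$. The assigned distances sum to $\Phi(S)$. Hence $\widetilde S$ is optimal, and every string is assigned to a nearest codeword of $\widetilde S$.

Consider $w=s+C+p$. For $l\in C$, lifting $(s+(C-l),\,s+C)$ along $\{p\}$ gives $s(w)=s+c$ and $\varphi(w)=|C|$. All members of $S_1$ agree with $s$ on $Q_2$, so $s+c\notin S_1$. Thus $w$ is assigned to $s+c$, at distance $|C|$. But $s+p\in\widetilde S$ is also at distance $|C|$ from $w$. This is a tie in an optimal code, a contradiction.

\emph{Step 4: the bound on $t$.}
By Steps 2 and 3 and Lemma~\ref{lem:matroid}(iv), each $M_s$ consists of loops and one component of rank $t$, which contains a circuit. If for some $s$ this component is not a block, Lemma~\ref{lem:size} gives $t^2+3t+3\le L$.

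Otherwise, every cell is a ball of radius $t$ in a subcube of dimension $2t+1$. Such a ball has $4^t$ points, so $L-k=2t$. Moreover, the mean of $\varphi$ is the same as for the repetition code of length $2t+1$. Since $\PQ(2t+1,1)>\PC(2t+1,1)$, one qubit can store $2t+1$ bits with a smaller mean number of errors. Storing the remaining $k-1$ bits exactly gives an $(L,k)$-QRAC that beats $S$, a contradiction.
\end{proof}

\begin{corollary}\label{cor:gap}
Let $1\le k<L$. Then $\PQ(L,k)>\PC(L,k)$ in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item $L-k>\sqrt L\log_2(e\sqrt L)$;
\item $L-k\le\log_2L$;
\item $k\le L/2$;
\item $L\le12$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose that the gap is zero, and let $t$ be as in \eqref{eq:necessary}. Since $t<\sqrt L$, we have $\Vol(L,t)\le(e\sqrt L)^{\sqrt L}$. This gives \eqref{eq:strip} and excludes (a) and (b).

For (c), it suffices to show that $\Vol(L,t)<2^{\lceil L/2\rceil}$. As $\Vol(L,t)$ increases with $L$ and $t^2+3t+3$ is odd, we need only consider even $L\ge t^2+3t+4$. If $t\ge6$, then $t/L\le\frac6{58}$, so $\Vol(L,t)\le2^{L\mathcal H_2(6/58)}<2^{0.49L}$, where $\mathcal H_2$ is the binary entropy. For $t=1,\dots,5$, the smallest lengths are $L=8,14,22,32,44$, and the corresponding volumes are
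\[
9,\quad106,\quad1794,\quad41449,\quad1235994 .
\]
Each is below $2^{L/2}$. Since $t/L\le\frac17$, increasing $L$ by two multiplies the volume by at most $(7/6)^2<2$. This excludes (c).

If $L\le12$, then \eqref{eq:necessary} forces $t=1$ and $(L,k)=(7,4)$, which is excluded by \eqref{eq:74}.
\end{proof}

\begin{remark}
The binary Golay code lies just outside case (c). For $(L,k)=(23,12)$, every optimal code is perfect and hence tie-free, so Lemma~\ref{lem:tie} cannot decide the sign of the gap.
\end{remark}

\section{Conclusion}

Under the average criterion, $k$ qubits outperform $k$ bits in random access coding for almost all parameters, but not for all. The gap is positive whenever $k\le L/2$ and whenever $L-k$ lies outside the range \eqref{eq:strip}. At the lower end of that range, the Hamming codes of length at least $511$ are optimal among all QRACs, and every optimal QRAC is classical.

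The classification inside \eqref{eq:strip} is incomplete. The Hamming lengths $15,31,63,127,255$ and the Golay parameters are natural cases to settle next; the constant $400$ in Theorem~\ref{thm:spectral} has not been optimized. The perturbation in Lemma~\ref{lem:tie} establishes the sign of the gap but not its order of magnitude. Finally, the corresponding classification for the worst-case criterion without shared randomness remains to be found.

\end{document}
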